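# Many-level systems with noise: holes in the resonance cloud and extremal critical couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the large-$N$ spectrum of $H-i\gamma VV^\dagger$, where $V$ is a complex Gaussian $N\times mN$ matrix and $0<m<1$. For two levels $\pm\epsilon$, Gudowska-Nowak, Papp and Brickmann found two critical couplings. We prove that the first is the optimal constant for all bounded Hamiltonians with a gap $(-\epsilon,\epsilon)$, and the second for all those of variance at most $\epsilon^2$. The topology of the two-level solution does not carry over. Its cloud of resonances has no holes, but we construct $k$-level systems with at least $k-41$ holes, and show that there are never more than $4k-3$. Under an explicit condition of overlapping resonances the bound drops to $k-2+4/m$. For $m<1/4$ our examples satisfy that condition, so this bound is sharp up to an additive term independent of $k$.

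## 1. Introduction

A quantum system whose $N$ bound states leak into $M$ continua is commonly described by
$$H_{\rm eff}=H-i\gamma VV^\dagger .\tag{1}$$
We take the entries of the $N\times M$ matrix $V$ to be independent complex Gaussians of variance $1/N$, and let $M/N\to m\in(0,1)$. The resonances then form a cloud in the complex plane. For Gaussian $H$, the cloud breaks at strong coupling into broad and trapped states [1].

Gudowska-Nowak, Papp and Brickmann [2] applied the Blue's function method [3,4] to two equally populated levels $\pm\epsilon$. They found that two islands of resonances merge at a coupling $\gamma_c$, and that an island of weight $m$ detaches at $\gamma_s>\gamma_c$. These couplings are the positive roots of
$$(1-m)^3\gamma^4+(m^2-20m-8)\epsilon^2\gamma^2+16\epsilon^4=0.\tag{2}$$
We ask how much of this picture holds for other Hamiltonians.

The closest rigorous work is that of Lehner, Nica, Szpojankowski and Zhong [5]. They compute the limiting density, in the sense of Brown measure, for a large class of $H$, and carry it by a homeomorphism to an explicit region of the plane. Boundary equations for other kinds of noise are studied in [6,7]. If the Wishart damping is replaced by a semicircular term, the support is the region between two graphs and has no holes [8]. For the model (1) we know of no earlier count of holes, and of no sharp critical couplings valid for general $H$.

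In section 2 we describe the spectrum in the form we need. Most of this material is a version of known arguments.

In section 3 we count the holes, which we call *lakes*. Two levels give none, while three can give one. For every $m$, adding levels of arbitrarily small total weight to the two-level system creates one lake per level, apart from a fixed loss. The upper bounds come from attaching an attracting fixed point of an antiholomorphic map to each lake. The use of Fatou's critical point argument in such counts is due to Khavinson and Świątek [9]. It was developed for gravitational lenses in [10] and for quadrature domains in [11]. Here it gives $4k-3$. For overlapping resonances we improve the leading constant from 4 to 1, by restricting the dynamics to a half-strip and using the sum rule for the widths.

In section 4 we show that both roots of (2) are extremal. A gap $(-\epsilon,\epsilon)$ is never bridged before $\gamma_c$, and every bounded Hamiltonian of variance at most $\epsilon^2$ is collectivized after $\gamma_s$. Section 5 states what remains open.

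## 2. The addition law outside the cloud

Let $H$ be a bounded selfadjoint operator with distribution $\mu$ under a faithful trace $\tau$. Let $W$ be free from $H$, with the free Poisson law of rate $m$. We work with
$$A=H+i\gamma W,$$
the limit of $H_{\rm eff}^\dagger$, so that widths are positive imaginary parts. A *part* of the spectrum is a relatively open and closed subset. Its *weight* and its *total width* are the integrals over it of $1$ and of $\operatorname{Im}z$ against the Brown measure. The whole spectrum has total width $m\gamma$.

Our theorems concern $A$. If the matrices $H$ in (1) have limiting distribution $\mu$ and spectra in $\operatorname{supp}\mu$, strong convergence [12] gives their meaning for large $N$. Almost surely, a compact set disjoint from $\operatorname{spec}A$ eventually contains no eigenvalue of $H_{\rm eff}^\dagger$, and the weight of a part is the limiting fraction of eigenvalues near it.

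For $\omega=u+iv\notin\operatorname{supp}\mu$ put
$$G(\omega)=\int\frac{d\mu(x)}{\omega-x},\qquad I(\omega)=\int\frac{d\mu(x)}{|\omega-x|^2},$$
so that $\operatorname{Im}G=-vI$. Define
$$Z(\omega)=\omega+\frac{im\gamma}{1-i\gamma G(\omega)},\qquad \kappa(\omega)=\frac{m\gamma^2I(\omega)}{|1-i\gamma G(\omega)|^2}.\tag{3}$$
The first formula is the addition law for Blue's functions. The second decides where that law is valid.

The reciprocal $F=1/G$ has the representation [13]
$$F(\omega)=\omega-\tau(H)-\int\frac{d\nu(x)}{\omega-x},\qquad \nu\ge0,\quad \nu(\mathbb R)=\operatorname{Var}\mu .$$
In these terms
$$\kappa=\frac{m\gamma^2Q}{|F-i\gamma|^2},\qquad Q=\frac{\operatorname{Im}F}{v}=1+\int\frac{d\nu(x)}{|\omega-x|^2}.\tag{4}$$

**Lemma 1.** *If $\omega\notin\operatorname{supp}\mu$ and $\kappa(\omega)<1$, then $Z(\omega)\notin\operatorname{spec}A$ and $\tau((Z(\omega)-A)^{-1})=G(\omega)$. Any two such points satisfy*
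$$|Z(\omega)-Z(\omega')-(\omega-\omega')|\le\sqrt{\kappa(\omega)\kappa(\omega')}\,|\omega-\omega'|.\tag{5}$$

*Proof.* We factorize the resolvent, in the spirit of [14]. Represent the operators on the free product of $L^2(\mu)$ and $\ell^2(\mathbb N)$, with vacuum $\Omega$. Then $W=(\ell+\sqrt m)(\ell^*+\sqrt m)$, where $\ell$ is the shift. For every bounded function $r$ of $H$ we have $\ell^*r\ell=\tau(r)$ and $\ell^*r\Omega=0$.

Put
$$r=(\omega-H)^{-1},\qquad D=\omega-H-i\gamma\ell\ell^*,\qquad \beta=\frac{i\gamma\sqrt m}{1-i\gamma G}.$$
The operator $D$ is invertible because $1-i\gamma\ell^*r\ell=1-i\gamma G\ne0$. Also $Dr\ell=(1-i\gamma G)\ell$ and $\ell^*rD=(1-i\gamma G)\ell^*$. Multiplying out gives
$$Z(\omega)-A=(1-\beta\ell^*r)\,D\,(1-\beta r\ell).$$
Since $\|\beta r\ell\|^2=\|\beta\ell^*r\|^2=\kappa<1$, all three factors are invertible. The trace formula follows from $\ell^*r\Omega=\ell^*r^*\Omega=0$ and $D^{-1}\Omega=r\Omega$. Finally, (5) follows from $|G(\omega)-G(\omega')|\le|\omega-\omega'|\sqrt{I(\omega)I(\omega')}$. ∎

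Let $C$ be a positively oriented, piecewise smooth Jordan curve off $\operatorname{supp}\mu$ on which $\kappa<1$. By (5), the maps $\omega\mapsto\omega+s(Z(\omega)-\omega)$, $0\le s\le1$, are injective on $C$. Thus $Z(C)$ is a positively oriented Jordan curve in the resolvent set.

With $a=G+i/\gamma$ we have $Z=\omega-m/a$. Modulo exact differentials,
$$G\,dZ\equiv G\,d\omega+m\frac{da}{a},\qquad ZG\,dZ\equiv-\tfrac12Z^2da\equiv\omega G\,d\omega+m\omega\frac{da}a .$$
By Lemma 1 and Cauchy's formula, the part of the spectrum inside $Z(C)$ has
$$\begin{aligned}\text{weight}&=\mu(\operatorname{int}C)+\frac m{2\pi i}\oint_Cd\log(1-i\gamma G),\\ \text{total width}&=m\operatorname{Im}\frac1{2\pi i}\oint_C\omega\,d\log(1-i\gamma G).\end{aligned}\tag{6}$$

Now let $H$ have $k\ge2$ levels $x_1<\dots<x_k$, with weights $p_j>0$. The functions (3) extend to the levels, with $Z(x_j)=x_j$ and $\kappa(x_j)=m/p_j$. Put
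$$\mathcal R=\{\omega\in\mathbb C:\kappa(\omega)<1\}.$$
A level with $p_j>m$ will be called *dark*. By Lemma 1 and (6), it is an isolated point of the spectrum, of weight $p_j-m$. The *cloud* is the spectrum with the dark levels removed.

**Lemma 2.** *For a $k$-level system, $Z$ maps $\mathcal R$ conformally onto the complement of the cloud.*

*Proof.* Inequality (5) extends to $\mathcal R$ by continuity, so $Z$ is injective there. It remains to show that every $z\notin\operatorname{spec}A$ lies in $Z(\mathcal R)$.

We use the $2\times2$ addition law in its rigorous form ([15]; see [5, (1.4)–(1.8)]). For $\eta>0$ put
$$J_\eta=\tau\big((|z-A|^2+\eta^2)^{-1}\big),\qquad g_\eta=\tau\big((z-A)^*(|z-A|^2+\eta^2)^{-1}\big),$$
$$a_\eta=g_\eta+\frac i\gamma,\quad \Delta_\eta=|a_\eta|^2+\eta^2J_\eta^2,\quad \omega_\eta=z+\frac{m\bar a_\eta}{\Delta_\eta},\quad \delta_\eta=\eta\Big(1+\frac{mJ_\eta}{\Delta_\eta}\Big).$$
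The law states that
$$g_\eta=\int\frac{(\bar\omega_\eta-x)\,d\mu(x)}{|\omega_\eta-x|^2+\delta_\eta^2},\qquad \eta J_\eta=\int\frac{\delta_\eta\,d\mu(x)}{|\omega_\eta-x|^2+\delta_\eta^2}.\tag{7}$$

As $\eta\to0$ we have $J_\eta\to J_0\in(0,\infty)$ and $a_\eta=a_0+O(\eta^2)$. If $a_0=0$, then $\delta_\eta\to\infty$, and (7) gives $g_\eta\to0$. This contradicts $g_0=-i/\gamma$.

Hence $a_0\neq0$, $\delta_\eta\to0$ and $\omega_\eta\to\omega=z+m/a_0$. Since $\eta J_\eta/\delta_\eta$ is bounded, $\omega$ is not a level. Passing to the limit in (7) gives $G(\omega)=g_0$ and $Z(\omega)=z$, together with
$$\kappa(\omega)=\frac{mJ_0}{|a_0|^2+mJ_0}<1.\qquad∎$$

## 3. Dissipative many-level system

A *lake* is a bounded component of the complement of the cloud. By Lemma 2, and since $Z(\omega)\sim\omega$ at infinity, lakes correspond bijectively to bounded components of $\mathcal R$. We use the same name for the latter.

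Let $w_j=u_j+iv_j$, $j=1,\dots,k$, be the zeros of $1-i\gamma G$, with multiplicity. They are the eigenvalues of the single-channel matrix $\operatorname{diag}(x_j)+i\gamma(\sqrt{p_jp_l})_{j,l}$. Together with $\operatorname{Im}G=-vI$, this gives
$$v_j>0,\qquad \sum_jv_j=\gamma,\qquad x_1\le u_j\le x_k .$$
Write $\mathbb H$ for the upper half-plane, and put $c=m\gamma/4$. The single-channel scattering amplitude
$$S(\omega)=\frac{1-i\gamma G}{1+i\gamma G}=\prod_j\frac{\omega-w_j}{\omega-\bar w_j}$$
is a Blaschke product. Since $|1+i\gamma G|^2-|1-i\gamma G|^2=4\gamma vI$, we have
$$|S|^{-2}=1+\frac{\kappa v}c.\tag{8}$$
Moreover $S'/S=i\theta$, where
$$\theta(\omega)=\sum_j\frac{2v_j}{(\omega-u_j)^2+v_j^2}.\tag{9}$$
We put $q=1/\theta$. Differentiating (8) at $v=0$ shows that $\kappa=2c\theta$ on the real axis.

We say that the resonances *overlap* if
$$\sum_j\frac{v_j}{(u-u_j)^2+v_j^2}\ge\frac1{m\gamma}\qquad\text{for }\min_ju_j\le u\le\max_ju_j.\tag{10}$$
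Equivalently, $\kappa\ge1$ on this interval. It is enough that $\kappa\ge1$ across the band $[x_1,x_k]$.

**Theorem 1.** *Let $0<m<1$ and $\gamma>0$, and let $H$ have $k\geq2$ levels.*

*(a) For $k=2$ there is no lake. For $k=3$ there is one for suitable $H$, $m$ and $\gamma$.*

*(b) For every $m$ and every $k\ge42$, some $H$ and $\gamma$ give at least $k-41$ lakes. One may take two equally populated levels $\pm\epsilon$ and $k-2$ others of arbitrarily small total weight, with $\gamma$ arbitrarily close to $\epsilon/\sqrt m$. If $m<1/4$, these examples satisfy (10).*

*(c) There are at most $4k-3$ lakes.*

*(d) If (10) holds, there are at most $k-2+4/m$ lakes.*

Below, $\partial$ and $\bar\partial$ are the Wirtinger derivatives in $\omega$. The Hessian of a real function $U$ has eigenvalues $2(\partial\bar\partial U\pm|\partial^2U|)$.

### • Two and three levels

Every lake contains a local minimum of $\kappa$. For $k=2$ the measure $\nu$ is a single atom, which we translate to the origin. Call its mass $\sigma^2$. Then (4) reads
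$$\kappa=\frac{m\gamma^2\rho}{|P|^2},\qquad \rho=|\omega|^2+\sigma^2,\qquad P=\omega^2-(\tau(H)+i\gamma)\omega-\sigma^2 .$$
At a critical point, $\bar\omega P=\rho P'$. Multiply by $\omega$ and use $\omega P'=P+\omega^2+\sigma^2$. This gives $\sigma^2|P|=\rho|\omega^2+\sigma^2|\le\rho^2$. Hence, at that point,
$$|\partial^2\log\kappa|=\frac2{|P|}>\frac{\sigma^2}{\rho^2}=\partial\bar\partial\log\kappa .$$
Every critical point is a saddle, so there is no lake.

Next take levels $-\sqrt2,0,\sqrt2$ with weights $\frac14,\frac12,\frac14$. This is a pair of identical noninteracting two-level systems. Here $F=\omega-\omega/(\omega^2-1)$ and $\nu=\frac12(\delta_{-1}+\delta_1)$. For $\gamma=15/2$ and $\omega=i$ we find
$$F-i\gamma=-6i,\qquad F'=1,\qquad F''=\tfrac i2,$$
$$Q=\tfrac32,\qquad \partial Q=\tfrac i4,\qquad \partial^2Q=0,\qquad \partial\bar\partial Q=\tfrac14 .$$
It follows that
$$\partial\log\kappa=0,\qquad |\partial^2\log\kappa|=\tfrac3{36}<\tfrac5{36}=\partial\bar\partial\log\kappa .$$
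Thus $\kappa/m$, which does not depend on $m$, has a strict local minimum of value $75/32$. There is therefore a lake for all $m$ slightly below $32/75$. This proves (a).

### • A comb of weak levels in the gap

Set $\epsilon=1$, $n=k-2\ge40$, $\gamma_0=1/\sqrt m$ and $L=8.575$. Let $\xi_j=j-(n+1)/2$ for $1\le j\le n$. For small $\lambda>0$ choose
$$\mu=\frac{1-np}2(\delta_{-1}+\delta_1)+p\sum_{j=1}^n\delta_{\lambda\xi_j},\qquad p=\frac{\gamma_0\lambda^3}3,\qquad m\gamma^2=1-\frac{\gamma_0L\lambda}3.\tag{11}$$

Put $\omega=\lambda\zeta$ and $\Sigma(\zeta)=\sum_j|\zeta-\xi_j|^{-2}$. For fixed $n$ and $m$, uniformly for bounded $\zeta$,
$$I=1+\frac{\gamma_0\lambda}3\Sigma+O(\lambda^2),\qquad G=-\lambda\zeta+O\big(\lambda^2(1+\sqrt\Sigma)\big).$$
Therefore
$$m\gamma^2I-|1-i\gamma G|^2=\frac{\gamma_0\lambda}3\big(\Phi(\zeta)-L\big)+O\big(\lambda^2(1+\Sigma)\big),\tag{12}$$
where $\Phi=6\operatorname{Im}\zeta+\Sigma$.

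Consider the rectangles $[\xi_j,\xi_{j+1}]\times[0,2]$ with $20\le j\le n-20$. Write $y=\operatorname{Im}\zeta$, and recall that
$$\sum_{d\in\mathbb Z}\frac1{d^2+y^2}=\frac{\pi\coth\pi y}y,\qquad \sum_{d\in\mathbb Z+1/2}\frac1{d^2+y^2}=\frac{\pi\tanh\pi y}y .$$

*Vertical sides.* The terms of the full lattice sum missing from $\Sigma$ total at most $2\sum_{d\ge20}d^{-2}\le4/39$. Hence
$$\Phi\ge6y+\frac\pi y-\frac4{39}\ge2\sqrt{6\pi}-\frac4{39}>8.58 .$$

*Top.* Here $\Phi\ge12$.

*Bottom.* At any point of $[\xi_1,\xi_n]$ the two adjacent sites contribute at least $8$. At least 19 further sites lie on one side, so
$$\Phi\ge8+\sum_{d=2}^{20}d^{-2}>8.59 .$$
The bound extends to $[\xi_1-\frac14,\xi_n+\frac14]$, since $\Phi\geq16$ on the added pieces.

*Inside.* At $\zeta=\xi_j+\frac12+\frac23i$,
$$\Phi\le4+\frac{3\pi}2\tanh\frac{2\pi}3<8.572 .$$

On a bounded set where $\Phi\ge8.58$, the ratio $(\Phi-L)/(1+\Sigma)$ is bounded below by a positive constant. So for small $\lambda$, (12) gives $\kappa>1$ on the boundary of each rectangle and $\kappa<1$ at an interior point. At the sites themselves $\kappa=m/p>1$. Each of the $n-39=k-41$ rectangles therefore contains a lake.

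Suppose now that $m<1/4$. On the circle $|\zeta-\xi_j|=1/4$ we have $1-i\gamma G=1+O(\lambda)$. This function has one pole inside the circle, and hence one zero. That locates $n$ of the $w_j$.

On the positive imaginary axis, $1-i\gamma G(iv)$ is real and tends to $1-\gamma_0v/(1+v^2)$ as $\lambda\to0$. The limit changes sign twice because $\gamma_0>2$. The remaining two zeros are thus purely imaginary. All the $u_j$ lie in $\lambda[\xi_1-\frac14,\xi_n+\frac14]$, where $\kappa>1$. This gives (10) and proves (b).

### • Lakes as attracting fixed points

Let $\mathcal L$ be a lake. By (8),
$$|S|^{-2}-1-\frac vc=\frac{(\kappa-1)v}c .$$
The left side is subharmonic in the lower half-plane. It is positive on $\mathcal L\cap\{v<0\}$ and vanishes on the boundary of that set. By the maximum principle the set is empty. Since $\mathcal L$ is open, $\mathcal L\subset\mathbb H$.

The function
$$U_c=\log|S|^2+\log(1+v/c)$$
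is then positive in $\mathcal L$ and zero on $\partial\mathcal L$. There are finitely many lakes, because $\mathcal R$ is semialgebraic. Hence, for all $c'>c$ close enough to $c$, the function $U_{c'}$ has a local maximum in every lake.

We have $\partial U_{c'}=i/q-i/(2(v+c'))$. So the critical points solve $q=2(v+c')$. Equivalently, they are fixed points of
$$f(\omega)=\overline{\omega+2ic'-iq(\omega)}=(u+\operatorname{Im}q)+i(\operatorname{Re}q-v-2c').\tag{13}$$
At such a point,
$$\partial^2U_{c'}=\frac{1-iq'}{q^2},\qquad \partial\bar\partial U_{c'}=-\frac1{q^2}.$$
A local maximum therefore has $|\bar\partial f|=|1-iq'|\le1$.

We can choose $c'$ to make these inequalities strict. The finitely many zeros of $q'$ exclude finitely many values of $c'$. Away from them, the curve $\operatorname{Im}q=0$ is locally parametrized by $q$, and along it
$$|1-iq'|^2-1=2|q'|^2\,\frac d{dq}\Big(\frac q2-v\Big).$$
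Equality at a fixed point would make $c'$ a critical value of $q/2-v$ on this curve. By Sard's theorem we may avoid all such values. Every lake then contains an attracting fixed point of $f$.

Let $k'\le k$ be the number of distinct $w_j$. The function $\theta$ has $2k'$ simple poles, and $q\sim\omega^2/(2\gamma)$ at infinity. So $f$ has degree $2k'$, and $\infty$ is a critical fixed point.

We use Fatou's argument in the following form. Let $X'\subset X$ be open subsets of the sphere such that $f:X'\to X$ is proper. Let $\omega_0\in X'$ be a finite attracting fixed point. Consider the open set of points whose orbits stay in $X'$ and converge to $\omega_0$, and let $\mathcal B$ be its component containing $\omega_0$.

The map $f:\mathcal B\to\mathcal B$ is proper. The domain $\mathcal B$ is hyperbolic, since it omits a neighbourhood of $\infty$. If $\mathcal B$ contained no critical point, $f$ would be a covering of it, and so a local hyperbolic isometry. This is impossible at an attracting fixed point. Different fixed points have disjoint sets $\mathcal B$. Consequently, whenever $X'$ contains the fixed points chosen above,
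$$\#\{\text{lakes}\}\le\#\{\text{finite critical points of }f\text{ in }X'\}.\tag{14}$$

Take $X=X'$ to be the sphere. There are $4k'-2$ critical points, one of which is $\infty$. This proves (c).

### • Overlapping resonances

Assume (10), and assume that there is at least one lake. Since $c'>c$, we have $q<2c'$ on a bounded open interval $(u_-,u_+)$ containing all the $u_j$. Put
$$X=\{u_-<u<u_+,\ v>0\},\qquad X'=\mathbb H\cap f^{-1}(X).$$

For real $u$, the point $f(u)=u+i(q(u)-2c')$ is not in $X$. Neither is $f(\infty)$. So $X'$ is a union of components of $f^{-1}(X)$, and $f:X'\to X$ is proper.

If $\omega\in\mathbb H$ and $u>\max u_j$, every term of (9) has negative imaginary part. Then $\operatorname{Im}q>0$, and so $\operatorname{Re}f>u$. Likewise $\operatorname{Re}f<u$ if $u<\min u_j$. It follows that $X'\subset X$, and that $X'$ contains all the fixed points in $\mathbb H$. Thus (14) applies.

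To find the degree of $f:X'\to X$, let a point of $X$ tend to infinity. Its preimages approach the poles of $f$. Those approaching $\infty$ are not in $X'$, because $\operatorname{Im}f\to-\infty$ as $\omega\to\infty$ in $X$. The finite poles are the $2k'-2$ finite zeros of $\theta$. These are nonreal and come in conjugate pairs. The degree is therefore $k'-1$.

One component of the complement of $X'$ in the sphere contains the closed lower half-plane and $\infty$. Let $b$ be the number of other components. The Euler characteristic of $X'$ is its number of components minus $b$, so it is at least $1-b$. The Riemann–Hurwitz formula and (14) give
$$\#\{\text{lakes}\}\le(k'-1)-(1-b)\le k-2+b.\tag{15}$$

We claim that each of these $b$ components contains a component of the lemniscate $\{|q|<2c\}$. Let $K$ be one of them. It is a compact subset of $\mathbb H$ and a component of $f^{-1}(X^c)$. Since $X^c$ is a continuum, $f(K)=X^c$. So $K$ contains a component $E$ of the preimage of the lower half-plane, and $\bar f:E\to\mathbb H$ is proper and holomorphic. Consider the equation
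$$\overline{f(\omega)}=(1-s)i+s(\omega+2ic'),\qquad \omega\in E,\quad 0\le s\le1 .$$
The right side stays in a compact subset of $\mathbb H$, so the solutions stay in a compact subset of $E$. Their number is therefore independent of $s$, and it is positive at $s=0$. At $s=1$ the equation says $q=0$.

Let $Y$ be the component of $\{|q|<2c\}$ containing such a zero. By (13), $\operatorname{Im}f<0$ on $Y\cap\mathbb H$. Hence $Y$ misses $X'$, and $\overline Y\subset K$. This proves the claim.

Each such component uses up a definite share of the widths.

**Lemma 3.** *If $Y$ is a component of $\{|q|<2c\}$ with $\overline Y\subset\mathbb H$, then $\sum_{w_j\in Y}v_j\ge c$.*

*Proof.* All sums are over the $w_j$ in $Y$, counted with multiplicity. Let $n\geq1$ be their number, and put
$$\Gamma=\sum v_j,\qquad T(t)=\sum e^{itw_j}.$$
On $\partial Y$ we have $\theta=\bar q/(4c^2)$. For $\chi$ holomorphic in $\mathbb H$, the residue theorem and Green's formula give
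$$2\pi\sum\chi(w_j)=\oint_{\partial Y}\chi\theta\,d\omega=\frac{i}{2c^2}\int_Y\chi\,\overline{q'}\,du\,dv .$$
The function $q$ maps $Y$ properly onto a disc of radius $2c$, with degree at most $n$. So $\int_Y|q'|^2\le4\pi c^2n$, and the Cauchy–Schwarz inequality yields
$$\Big|\sum\chi(w_j)\Big|^2\le\frac n{4\pi c^2}\,\|\chi\|^2_{L^2(\mathbb H)} .$$

Choose the sum of Bergman kernels $\chi(\omega)=-\frac1\pi\sum(\omega-\bar w_j)^{-2}$. By the reproducing property,
$$\|\chi\|^2=\sum\chi(w_j)=\frac1\pi\int_0^\infty t\,|T(t)|^2dt .$$
Therefore
$$\int_0^\infty t\,|T(t)|^2dt\le\frac n{4c^2}.\tag{16}$$
For $n=1$ the left side is $1/(4\Gamma^2)$, which proves the lemma in that case.

In general,
$$\int_0^\infty|T|^2dt=\sum_{j,l}\frac{v_j+v_l}{|w_j-\bar w_l|^2}\ge\sum_j\frac1{2v_j}\ge\frac{n^2}{2\Gamma}.$$
Also $|T|^2\le n^2$. Among nonnegative functions with this bound and a given integral, the first moment is smallest for the one equal to $n^2$ on an initial interval. Thus
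$$\int_0^\infty t\,|T|^2dt\ge\frac1{2n^2}\Big(\int_0^\infty|T|^2dt\Big)^2\ge\frac{n^2}{8\Gamma^2}.$$
With (16) this gives $\Gamma^2\ge nc^2/2$, which is at least $c^2$ for $n\ge2$. ∎

The $b$ components are disjoint, and $\sum_{j=1}^kv_j=\gamma=4c/m$. Lemma 3 therefore gives $b\le4/m$. Inserting this in (15) proves (d), and completes the proof of Theorem 1. ∎

### • Lakes and the density

If no $p_j$ equals $m$, the lakes are also exactly the holes in the support of the Brown density. We use the following facts from [5, section 1.3]. There is a homeomorphism $h$ of the plane which equals $Z$ outside $\mathcal D=\{\kappa>1\}$. On $h(\mathcal D)$ the Brown measure has a real analytic density. For $\omega\in\mathcal D$, the point $h(\omega)$ and the Cauchy transform $g$ at that point are given by
$$g=\int\frac{(\bar\omega-x)\,d\mu}{|\omega-x|^2+\delta^2},\quad I_\delta=\int\frac{d\mu}{|\omega-x|^2+\delta^2},\quad h=\omega-\frac{m\,\overline{(g+i/\gamma)}}{|g+i/\gamma|^2+\delta^2I_\delta^2}.$$
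Here $\delta=\delta(\omega)>0$ tends to zero at $\partial\mathcal D$.

By (8), a point other than the $\bar w_j$ at which $\kappa=1$ and $\partial\kappa=0$ is fixed by the map (13) with $c'=c$. There are finitely many such points, since $f\circ f$ is rational of degree greater than one. So every component of $\mathcal D$ has a boundary arc on which $\partial\kappa\ne0$ and $Z'\ne0$. Near this arc, with $Z^{-1}$ the local inverse, expansion in $\delta^2$ gives
$$g-G\big(Z^{-1}(h(\omega))\big)=\delta^2\Big(\frac{I\,\partial\log\kappa}{Z'}+o(1)\Big).$$

If the density vanished identically on the component, the left side would be holomorphic in $z=h(\omega)$, with zero boundary values on an arc. It would then vanish, contrary to the expansion. The density is thus positive almost everywhere in $h(\mathcal D)$.

Finally, by (3), $\kappa$ is a sum of squared moduli of rational functions whose only poles are the $w_j$. It has no local maximum away from those points. Hence $\overline{\mathcal D}=\{\kappa\ge1\}$, and the closure of $h(\mathcal D)$ is the cloud.

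## 4. Collectivization for arbitrary Hamiltonians

For $|\phi|<\pi/2$ put $\psi_\pm(\phi)=\cos\phi\,(\sin\phi\pm\sqrt m)$. The roots of (2) satisfy
$$\frac\epsilon{\gamma_c}=\max\psi_+,\qquad \frac\epsilon{\gamma_s}=\max\psi_- .\tag{17}$$
Indeed, the squares of the two maxima are $(1-s^2)^3/s^2$, evaluated at the two roots of $2s^2+\sqrt m\,s-1=0$. Their sum is $(8+20m-m^2)/16$ and their product is $(1-m)^3/16$, as (2) requires.

**Theorem 2.** *Let $0<m<1$ and $\epsilon>0$, and let $\mu$ be any compactly supported probability measure on $\mathbb R$.*

*(a) Suppose that $\mu$ charges both half-lines but not $(-\epsilon,\epsilon)$. For $0<\gamma<\gamma_c$, the spectrum of $A$ divides into two parts, of weights $\mu(\mathbb R_-)$ and $\mu(\mathbb R_+)$. If $H$ has finitely many levels, both parts have positive total width.*

*(b) Suppose that $\operatorname{Var}\mu\le\epsilon^2$. For $\gamma>\gamma_s$, the spectrum divides into parts of weights $m$ and $1-m$. The first carries at least the fraction*
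$$\tfrac12\Big(1+\sqrt{1-4\epsilon^2/\gamma^2}\Big)$$
*of the total width.*

*(c) Neither coupling can be improved. For $\mu=\frac12(\delta_{-\epsilon}+\delta_\epsilon)$ and $\gamma_c\le\gamma\le\gamma_s$, the cloud is connected and has weight $\min(2m,1)$. For this $\mu$ and $\gamma>\gamma_s$, the fraction in (b) is attained.*

*Proof.* (a) At $\omega=iv$ we have $I\le I_0=1/(\epsilon^2+v^2)$. Writing $|v|=\epsilon\tan\phi$, we get
$$|v|I_0+\sqrt{mI_0}=\psi_+(\phi)/\epsilon<1/\gamma .$$
Hence
$$\operatorname{Re}(1-i\gamma G)=1-\gamma vI\ge1-\gamma|v|I_0>\gamma\sqrt{mI}.$$
So $\kappa<1$ on the whole imaginary axis.

Close the axis by a large semicircle on either side. On this contour $1-i\gamma G$ has positive real part, so its winding number is zero. Formula (6) gives the weights. For finitely many levels, the contour encloses as many $w_j$ as levels. The total width is $m$ times the sum of the enclosed $v_j$, and is therefore positive.

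(b) Let $\phi_*\in(0,\pi/2)$ maximize $\psi_-$. Put $v_*=\epsilon\tan\phi_*$ and $t_*=v_*+\epsilon^2/v_*$. By (17), the condition $\gamma>\gamma_s$ is equivalent to
$$\gamma-t_*>\gamma\sqrt{mt_*/v_*}.$$
Formula (4) gives $\operatorname{Im}F\le v+\epsilon^2/v$ in $\mathbb H$. On the line $v=v_*$ it follows that
$$\kappa\le\frac{m\gamma^2t_*/v_*}{(\gamma-t_*)^2}<1 .$$

Close this line by a large semicircle above it. On the line, both $F-i\gamma$ and $\omega-i\gamma$ have negative imaginary part. On the semicircle, their difference is bounded. The linear homotopy between them thus has no zero on the contour. Hence $1-i\gamma G=(F-i\gamma)/F$ has exactly one zero $w$ inside, and it has no pole there.

By (6), the enclosed part has weight $m$ and total width $m\operatorname{Im}w$. We know that $\operatorname{Im}w>v_*$, and that
$$v_*+\frac{\epsilon^2}{v_*}<\gamma=\operatorname{Im}F(w)\le\operatorname{Im}w+\frac{\epsilon^2}{\operatorname{Im}w}.$$
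Therefore $\operatorname{Im}w\ge\frac12(\gamma+\sqrt{\gamma^2-4\epsilon^2})$.

(c) Here $w_{1,2}=\frac12(i\gamma\pm\sqrt{4\epsilon^2-\gamma^2})$, which gives the last assertion.

Let $\gamma_c\le\gamma\le\gamma_s$. The compact set $\mathcal K=\{\kappa\ge1\}$ has finitely many components. Each contains $w_1$ or $w_2$, because $\kappa$ has no other local maximum. By (3), the point $i\epsilon\tan\phi$ belongs to $\mathcal K$ exactly when
$$\psi_-(\phi)\le\epsilon/\gamma\le\psi_+(\phi).$$
The first inequality always holds, because $\gamma\le\gamma_s$.

If $\gamma<2\epsilon$, the two $w_j$ are mirror images in the imaginary axis. Since $\gamma\geq\gamma_c$, the set $\mathcal K$ meets that axis. A component meeting it is symmetric, and so contains both $w_j$.

If $\gamma\ge2\epsilon$, both $w_j$ lie on the axis. Between them $\sin\phi\cos\phi\ge\epsilon/\gamma$, so the segment joining them lies in $\mathcal K$.

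Thus $\mathcal K$ is connected in both cases. By Theorem 1(a), $\mathcal R\cup\{\infty\}$ is connected as well, and hence simply connected. Its conformal image under $Z$ has connected complement, and that complement is the cloud. Subtracting the weights of the dark levels leaves $\min(2m,1)$.

Every part of positive total width contains this cloud. So there cannot be two disjoint such parts, nor one of weight $m$. The conclusions of (a) and (b) therefore both fail on $[\gamma_c,\gamma_s]$. ∎

## 5. Conclusions

The two couplings computed in [2] are worst cases. Among Hamiltonians with a given gap, the symmetric two-level system is bridged first. Among those with a given variance, it is collectivized last.

The shape of its cloud is much less general. A pair of two-level systems can already enclose a region free of resonances. Weakly populated levels inside the gap can enclose any number of them, although the lakes in (11) are small.

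For every $0<m<1$, the largest number of lakes of a $k$-level system lies between $k-41$ and $4k-3$. For $m<1/4$ and overlapping resonances it lies between $k-41$ and $k-2+4/m$, so the leading constant is exactly one. We have not determined the leading constant without condition (10). When that condition fails, the map (13) sends part of the real axis into the half-strip, and the counting argument for (15) no longer applies.
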